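# Space-Efficient Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A *resampler* reads $n$ independent samples from an unknown distribution, keeps a small summary, and later outputs $m\le n$ points whose joint law is within variational distance $\delta$ of $m$ true samples. Its summary therefore serves every inference task at once. We determine the space needed for piecewise-linear densities that are bounded above and below and have $k$ pieces of length $\Omega(1/k)$. For $m\ge k$ and $n\ge k^2/\delta^2$, it is
$$\tilde\Theta\big(k+(k/\delta)^2(m/n)^{3/2}\big)$$
bits. If the algorithm may re-read a random string for free, the exponent $3/2$ becomes $2$. For $m=n$ we also determine the dependence on the length of the shortest piece. When that length is unrestricted, even four-piece histograms require $\Omega(n)$ bits. The algorithms make one pass, and the lower bounds hold for arbitrary offline summaries.

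## 1 Introduction

Guha and McGregor [11] asked whether a learner has to retain its samples, and how far extra samples can make up for limited memory. They showed that a density with $k$ linear pieces can be learned in $\tilde O(k)$ space, at a polynomial cost in samples. Their summary is built for one purpose, estimation in $L_1$. A monitoring system, however, often discards its data before anyone has decided what to do with it. An analyst may later want to locate a change point, or to run a test that the designer never considered.

We therefore ask how much memory makes a stream of $n$ samples as useful as $m$ stored samples *for every purpose*. For piecewise-linear densities this costs much more than learning does, and extra samples reduce the cost at a precise rate.

**The Resampling Model:** An *$(n,m,\delta)$-resampler* for a class $\mathcal D$ reads $n$ independent samples from an unknown $D\in\mathcal D$, one at a time. After the last one it outputs $m$ points whose joint law is within total variation distance $\delta$ of $D^m$. Any procedure designed for $m$ samples can be run on this output, and its failure probability rises by at most $\delta$.

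The *space* is the number of bits kept between samples and at the end of the stream. Real arithmetic is allowed while a point is being read or written. With *private coins*, random bits that are to be reused must be stored. With *public coins*, a read-only random string is always available at no cost, and the law of the output is averaged over this string.

Let $\mathcal D(k,w)$ be the set of densities on $[0,1)$ with values in $[1/2,2]$ and at most $k$ linear pieces, each of length at least $w$. Jumps are allowed. Throughout, $k\ge4$, $0<w\le 1/(4k)$, and $0<\delta\le\delta_0$ for a small absolute constant $\delta_0$.

**Example 1** (Known Breakpoints). *For a histogram on $k$ known bins, count the samples in each bin. Afterwards draw that many uniform points from each bin and shuffle. This is an $(n,n,0)$-resampler with $O(k\log n)$ bits. Making the breakpoints unknown only doubles the number of parameters, but we will see that it raises the space to $\Omega(k^2/\delta^2)$.*

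**Related Areas:** For $m=n$, the summary is an approximately sufficient statistic in the sense of Le Cam [14]. The closest earlier work is that of Hayashi and Tan [12]. They show that, asymptotically, $\frac d2\log n$ bits are necessary and sufficient for a regular $d$-parameter family. Their assumptions include local asymptotic normality, which fails for densities with unknown jumps, and they do not trade samples for space.

Sample amplification [2] concerns $m>n$ without a memory limit. Distributed simulation [1] regenerates samples when each input is compressed separately. Trade-offs between samples and space are known for particular tasks [8, 15], and Kearns et al. [13] gave an early, deliberately artificial example in which samples must be stored.

One can also resample by learning $D$ and then drawing from the estimate. With the $L_1$ guarantee of [11], or that of its multi-pass predecessor [6], this calls for accuracy about $\delta/m$. Learning in Hellinger distance (see [7]) is more economical, but even squared error $k/n$ calls for $n\approx mk/\delta^2$.

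**Our Results:** The main result is the following trade-off.

**Theorem 1.** *Let $k\le m\le n$ and $n\ge k^2/\delta^2$. The least space of an $(n,m,\delta)$-resampler for $\mathcal D(k,1/(4k))$ is*
$$\tilde\Theta\Big(k+\frac{k^2}{\delta^2}\Big(\frac mn\Big)^{3/2}\Big)\ \text{ with private coins,}\qquad \tilde\Theta\Big(k+\frac{k^2}{\delta^2}\Big(\frac mn\Big)^{2}\Big)\ \text{ with public coins.}$$

Thus $\tilde O(k)$ space becomes possible when $n/m$ reaches about $(k/\delta^2)^{2/3}$, or $(k/\delta^2)^{1/2}$ with public coins. The second result covers all piece lengths, and shows that some assumption on them is unavoidable.

**Theorem 2.** *With either kind of coins, the least space of an $(n,n,\delta)$-resampler for $\mathcal D(k,w)$ is $\tilde\Theta(\min\{n,\ k/(w\delta^2)\})$. The lower bound loses no logarithmic factor.*

Here is some intuition for the exponents. Once $D$ has been learned as well as possible, about $N=k^2m/(n\delta^2)$ locations remain where an undetected jump could matter. The count of an $m$-point subsample at such a location has correlation $\rho=\sqrt{m/n}$ with the full count. Reproducing a small Gaussian correlation costs about $\rho^2$ bits with shared randomness and about $\rho$ bits without it. This is the gap between mutual information and Wyner's common information [9, 16], and it suggests the bounds $N\rho^2$ and $N\rho$. A resampler need not imitate a subsample, however, so our proofs are direct.

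## 2 Notation and Preliminaries

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nk/\delta)$, and $\lesssim$ hides absolute constants. For an interval $J$, we write $|J|$ for its length, $D_J$ for $D$ restricted to $J$ and normalized, and $\operatorname{osc}_Jf=\sup_Jf-\inf_Jf$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and $H$ bounds total variation distance. Information is measured in nats.

Besides the Chernoff, Hoeffding and Bernstein bounds, we use the following facts (see [4]). Call $f$ *$\sigma$-subgaussian* under $\mu$ if $E_\mu e^{x(f-E_\mu f)}\le e^{\sigma^2x^2/2}$ for all real $x$.

**Fact 1.** *If $f$ is $\sigma$-subgaussian under $\mu$, then for every $\mu'$,*
$$|E_{\mu'}f-E_\mu f|\le\sigma\sqrt{2\,\mathrm{KL}(\mu'\|\mu)}.$$

**Fact 2.** *A $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma$-subgaussian. A function of $t$ independent variables, each of which can change it by at most $c$, is $c\sqrt t$-subgaussian.*

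## 3 Resampling Probability Density Functions

Let $L=\lceil c_1\log(nk/\delta)\rceil$ for a large constant $c_1$, on which hidden constants do not depend. A quantity is *negligible* if it is at most $\mathrm{poly}(Lnk/\delta)\,e^{-\Omega(L)}$. Such a quantity is much smaller than $\delta^2$. We write *w.h.p.* for "except with negligible probability." An algorithm that would exceed its space bound gives an arbitrary output.

To *store* a sample from $D_J$, we record which of $2^L$ equal parts of $J$ contains it, and later output a uniform point of that part. The error is negligible because $D$ has variation $O(k)$. So $\tilde O(m)$ space always suffices, and in proving Theorem 3 below we may assume $w\ge1/n$.

### 3.1 A Single Cell

Suppose we know a continuous distribution $Q$ on an interval, and receive $t$ samples from a nearby distribution $P=(1+\theta)Q$. We want $b\ge1$ samples from $P$. The algorithm in Fig. 1 prepares two candidate outputs with law $Q^b$ and uses the data only to choose between them. Related one-bit mechanisms appear in local privacy [3].

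Let $r\ge2$ be a power of two, and cut the interval into $r$ *parts* of equal $Q$-mass, indexed by bit strings. Let $\bar\theta$ be the function obtained by averaging $\theta$ over each part under $Q$. The Walsh function $\chi_u$ equals $(-1)^{\langle u,i\rangle}$ on part $i$. Put $r^*=r^2$ for private coins and $r^*=r$ for public coins.

> **Algorithm** *Choose*$(Q,r,b)$
>
> *With private coins:*
> 1. Store a uniform nonzero index $u$. Compute the mean $z$ of $\chi_u$ over the input.
> 2. After the stream, draw $Y\sim Q^b$. Obtain $Y'$ by applying to each coordinate a fixed $Q$-preserving involution that reverses the sign of $\chi_u$. Set $\Xi=(r-1)z\sum_j\chi_u(Y_j)$.
>
> *With public coins:*
> 1. Let the public string define independent $Y,Y'\sim Q^b$.
> 2. Compute $\Xi=\sum_j(\hat\theta(Y_j)-\hat\theta(Y'_j))$, where $1+\hat\theta(y)$ is $r$ times the fraction of the input lying in the same part as $y$.
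>
> *In both cases:* let $[\Xi]$ be $\Xi$ clipped to $[-1,1]$. Output $Y$ with probability $(1+[\Xi])/2$, and otherwise output $Y'$.

Figure 1: Resampling one cell.

**Lemma 1** (The *Choose* Algorithm). *Suppose that $b,r,t\le n$, that $|\theta|\le\omega$, and that*
$$r^*b(\omega^2+L/t)\le c_0/L\tag{1}$$
*for a sufficiently small constant $c_0$. Then Choose uses $O(L)$ bits, and its output law $\hat P$ satisfies*
$$H^2(\hat P,P^b)\lesssim b\|\theta-\bar\theta\|_{L_2(Q)}^2+(b\omega^2)^2+\text{negligible}.$$

*Proof.* Both versions need only a running integer sum and a count of the inputs. The public version re-reads the candidates to update its sum. The private version can first draw $\sum_j\chi_u(Y_j)$, then make its choice, and then generate the points one at a time.

The pair $(Y,Y')$ is exchangeable, and exchanging it negates $\Xi$. Hence $\hat P$ has density
$$g(y)=1+E\big[[\Xi]\mid Y=y\big]\in[0,2]$$
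with respect to $Q^b$. Without clipping we would have
$$E[\Xi\mid Y=y]=\sum_j\bar\theta(y_j).\tag{2}$$
For private coins this is the Walsh expansion $\bar\theta=\sum_{u\ne0}(E_P\chi_u)\chi_u$. For public coins it follows from $E\hat\theta=\bar\theta$ and $\int\hat\theta\,dQ=0$.

Clipping is rare. With private coins, two applications of Hoeffding's bound give, w.h.p.,
$$|\Xi|\le r\big(\omega+\sqrt{L/t}\big)\sqrt{bL}.$$
With public coins, (1) implies $rL\le t$, so Bernstein's bound gives $\|\hat\theta\|_\infty\lesssim\omega+\sqrt{rL/t}$ w.h.p. Given the input, Hoeffding's bound then gives $|\Xi|\lesssim\sqrt{bL}\,\|\hat\theta\|_\infty$ w.h.p. In both cases (1) yields $|\Xi|\le1$ w.h.p. Since $|\Xi|\le rb$ always, (2) shows that $g$ is negligibly far from $1+\sum_j\bar\theta(y_j)$ in $L_2(Q^b)$.

The density of $P^b$ is $\Pi=\prod_j(1+\theta(y_j))$. Expanding the product and using orthogonality,
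$$\Big\|\Pi-1-\sum_j\bar\theta(y_j)\Big\|^2=b\|\theta-\bar\theta\|^2+\sum_{i\ge2}\binom bi\|\theta\|^{2i}\le b\|\theta-\bar\theta\|^2+(b\omega^2)^2.$$
Also $\ln\Pi\ge\sum_j\theta(y_j)-b\omega^2$, so $\Pi\ge1/2$ w.h.p. under $Q^b$. Finally, $(\sqrt g-\sqrt\Pi)^2$ is at most $2(g-\Pi)^2$ when $\Pi\ge1/2$, and at most $2$ otherwise. □

### 3.2 Piecewise-Linear Distributions

**The Pilot Algorithm:** We need a reference function $Q$ for which $D/Q$ oscillates little. Localizing by a preliminary estimate is a classical device [14]. The algorithm in Fig. 2 follows the subdivision template of [6, 11].

It is allowed $s\le n$ samples. Let $\epsilon(\ell)$ be $L/\sqrt{s\ell}$, rounded up to a power of two. The *fit* $F_I$ of an interval $I$ is the line whose integrals over the two halves of $I$ equal their empirical masses. The constants $c_2,c_3$ are fixed in the proof.

> **Algorithm** *Pilot*$(s)$
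> 1. Let $\ell$ be the largest power of two not exceeding $w/4$. All dyadic intervals of length $\ell$ are active.
> 2. While $\ell\ge L^2/s$:
>    - Read $\lfloor s/L\rfloor$ new samples. Fit each active $I$ and its neighbors $I^-,I^+$ of the same length.
>    - If both neighbors exist and $\sup_I|F_{I^-}-F_{I^+}|>2c_2\epsilon(\ell)$, replace $I$ by its two halves. Otherwise retire $I$ as a *leaf*.
>    - Halve $\ell$.
> 3. Make each remaining active $I$ a leaf, with $F_I=1$.
> 4. Call a run of consecutive leaves *feasible* if some line stays in $[1/2,2]$ on the run and is within $c_3\epsilon(|I|)$ of $F_I$ on each of its leaves $I$. From left to right, greedily form maximal feasible runs. Their lines define $Q$.

Figure 2: Finding a reference function.

**Lemma 2** (The *Pilot* Algorithm). *Pilot uses at most $s$ samples and $\tilde O(1/w)$ space. W.h.p. it returns $O(L/w)$ leaves and a function $Q$ with values in $[1/2,2]$ such that $f=D/Q$ has the following properties.*

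1. *For every leaf $I$, $(\operatorname{osc}_If)^2\lesssim L^2/(s|I|)$.*
2. *Let $R>0$, and let $\mathcal J$ be a family of disjoint intervals, each lying in some leaf $I$ and having length at most $|I|/R$. Then*
$$\sum_{J\in\mathcal J}|J|(\operatorname{osc}_Jf)^2\lesssim \frac{kL^3}{sR}.$$

*Proof.* There are fewer than $L$ iterations. By Bernstein's bound, w.h.p. every empirical mass used at length $\ell$ has error $O(\ell\epsilon(\ell))$. Consequently, for a suitable $c_2$, whenever $D$ agrees with a line on a fitted interval, the fit is within $c_2\epsilon(\ell)$ of that line on the interval and on both its neighbors.

It follows that $I$ is split only if $I^-\cup I\cup I^+$ has an interior breakpoint. So each iteration makes at most $3k$ splits, which bounds the number of leaves and counters.

We claim that $|D-F_I|\le c_3\epsilon(|I|)$ on every leaf, for a suitable $c_3$. This is clear if $D$ is linear on $I$, and also for the leaves of Step 3, where $\epsilon(|I|)\ge1$. Otherwise $I$ has an interior breakpoint. Then both neighbors exist and $D$ is linear on each. As $I$ was not split, these two lines differ by at most $4c_2\epsilon(|I|)$ on $I$. Thus $D$, and hence also $F_I$, is within $O(\epsilon(|I|))$ of either line on $I$. This proves the claim.

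Every run inside one piece of $D$ is therefore feasible. So is every single leaf, by interpolating $D$ between its endpoints. Feasibility passes to sub-runs, so the greedy rule forms at most $2k$ runs. Each feasibility test is a two-variable linear program, whose vertices have $O(L)$ bits.

We now have $|f-1|\lesssim\epsilon(|I|)$ on each leaf, which gives the first property. Moreover, $f$ is a ratio of two positive linear functions, and hence monotone, on each of at most $3k$ intervals.

Consider the members of $\mathcal J$ that lie in leaves of a given length $\ell$. At most $3k$ of them cross a boundary between intervals of monotonicity. Within one interval of monotonicity, the oscillations of the others sum to $O(\epsilon(\ell))$. So all these oscillations sum to $O(k\epsilon(\ell))$, and each is $O(\epsilon(\ell))$. Their contribution to the required sum is
$$O\big((\ell/R)\,k\,\epsilon(\ell)^2\big)=O\big(kL^2/(sR)\big).$$
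There are at most $L$ leaf lengths. □

**The Resampling Algorithm:** The algorithm in Fig. 3 takes the number of output points in each cell from real data, and uses *Choose* to place them. One instance of *Choose* replaces $r$ counters, and this is the source of the saving.

> **Algorithm** *Resample*, for $n\ge4mL^4$
> 1. Let $s=\lfloor n/3\rfloor$. Let $r$ be the largest power of two with $r^*\le n/(mL^4)$, and let $q=\lceil mkL^4/(nr\delta^2)\rceil$.
> 2. Run *Pilot*$(s)$. Cut each leaf into $q$ equal *cells*. A cell $J$ is *short* if $m|J|<L$, and *long* otherwise.
> 3. Read $m$ samples. Record the count $m_J$ of each cell, and store the samples that fall in short cells.
> 4. Read $s$ samples. For each long cell with $m_J>0$, feed those in $J$ to an independent instance of *Choose*$(Q_J,r,m_J)$.
> 5. Output a uniformly random interleaving of the cells' sequences.

Figure 3: Resampling with extra samples.

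**Theorem 3** (The *Resample* Algorithm). *For all $m\le n$, there is an $(n,m,\delta)$-resampler for $\mathcal D(k,w)$ with space*
$$\tilde O\Big(\frac1w+\frac{k}{w\delta^2}\Big(\frac mn\Big)^{\alpha}\Big),$$
*where $\alpha=3/2$ for private coins and $\alpha=2$ for public coins.*

*Proof.* First let $n\ge4mL^4$. There are $O(qL/w)$ cells, and w.h.p. each short cell receives $O(L)$ points in Step 3. The space is thus $\tilde O(q/w)$, as claimed.

A sample from $D^m$ can be generated by drawing the multinomial counts $(m_J)$, drawing from $D_J^{m_J}$ in each cell, and interleaving. Our counts have exactly this law. Given the pilot and the cell counts of Steps 3 and 4, the outputs of different cells are independent. Short cells contribute negligible error, so it suffices to add the squared Hellinger errors of the long cells.

W.h.p. every long cell has $m_J\le4m|J|$ and receives $t\ge s|J|/4$ inputs in Step 4. Write $D_J=(1+\theta_J)Q_J$. Since $1+\theta_J=f/E_{Q_J}f$ and $f\ge1/4$, we have $|\theta_J|\le\omega_J:=4\operatorname{osc}_Jf$. The first part of Lemma 2 gives
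$$m_J\omega_J^2\lesssim\frac{mL^2}{nq}.\tag{3}$$
Hence the left side of (1) is $O(r^*mL^2/n)=O(L^{-2})$, and Lemma 1 applies.

The parts used by *Choose* inside a leaf $I$ have length at most $4|I|/(qr)$. Applying the second part of Lemma 2 to the parts, and then to the cells, gives
$$\sum_Jm_J\|\theta_J-\bar\theta_J\|^2\lesssim\frac{mkL^3}{nqr},\qquad \sum_Jm_J\omega_J^2\lesssim\frac{mkL^3}{nq}.$$
By (3) and $r\le n/(mL^2)$, the sum $\sum_J(m_J\omega_J^2)^2$ is also $O(mkL^3/(nqr))$. The total squared error is $O(\delta^2/L)$ plus negligible terms, as required.

Now let $n<4mL^4$. It suffices to use $\tilde O(k/(w\delta^2))$ space and only the first $m$ samples. Divide these into epochs of lengths $1,2,4,\dots$, truncating the last, and store the first sample. During each complete epoch, of length $s$ say, run *Pilot*$(s)$ alongside any counting. Cut its leaves into $q=\lceil kL^6/\delta^2\rceil$ cells each, and count the *next* epoch in these cells. At the end, regenerate each epoch by drawing the recorded number of points from each $Q_J$ and interleaving.

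Condition on all earlier samples and outputs, and suppose that the preceding pilot succeeded. Since $H^2(D_J,Q_J)\le\omega_J^2$, the regenerated epoch has squared Hellinger distance at most
$$\sum_JE[m_J]\,\omega_J^2\lesssim kL^3/q\le\delta^2/L^3$$
from a fresh sample. Replacing the epochs by fresh samples one at a time, from last to first, bounds the total variation error by $O(\delta/\sqrt L)$ plus negligible terms. □

**Remark:** Table 1 compares the bounds for $w=1/(4k)$. The learner of [11] applies to a wider class, since it needs no bound on piece lengths or density values.

| | Plug-in use of [11] | This work | This work | This work |
|---|---|---|---|---|
| Length | $\tilde O(k^2m^4/\delta^4)$ | $m$ | $\tilde O(m(k/\delta^2)^{2/3})$ | $\tilde O(m(k/\delta^2)^{1/2})$ |
| Space | $\tilde O(k)$ | $\tilde O(k^2/\delta^2)$ | $\tilde O(k)$ | $\tilde O(k)$ |
| Coins | Private | Private | Private | Public |

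Table 1: Producing $m$ samples.

## 4 Importance of Extra Samples and Public Coins

We now prove that both exponents are optimal. The argument uses only histograms and restricts only the final state.

**Theorem 4.** *An $(n,m,\delta)$-resampler for $\mathcal D(k,w)$ whose final state has $B$ bits satisfies $B\gtrsim\min\{k,m\}$. Moreover, there is a constant $C$ such that, if $km/(n\delta^2)\ge C\ln(en/m)$, then*
$$B\gtrsim\min\Big\{m,\ \frac{km}{nw\delta^2\ln(en/m)}\Big\}\cdot\begin{cases}\sqrt{m/n}&\text{with private coins,}\\ m/n&\text{with public coins.}\end{cases}$$

We hide faint bumps in the uniform density and move their edges slightly. A resampler must pass this movement on to its output. It cannot locate the edges, so it must spread its memory over all their possible positions. With private coins it pays for this twice, once when reading and once when writing.

**The Hard Distributions:** Let $A\ge100$ be a large constant. Until the last step of the proof, hidden constants do not depend on $A$. We take $C=6A^2$ and choose $\delta_0$ small in terms of $A$. Assume the hypothesis of the second bound, and also $m\ge4Ak$, since otherwise the second bound follows from the first. Set
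$$\kappa=\Big\lfloor\frac{k-1}3\Big\rfloor,\qquad \lambda=A\ln\frac{en}m,\qquad d_0=\Big\lfloor\frac{\kappa m}{A\lambda\delta^2n}\Big\rfloor\ge1,$$
$$h=\max\Big\{\frac w{d_0},\frac Am\Big\},\qquad d=\lceil w/h\rceil,\qquad v=dh,\qquad a^2=\frac{A\delta^2}{\kappa mh}.$$
Also put $\nu=nha^2$ and $\eta=e^{-\lambda/100}$. Since $d\le d_0$, these choices give
$$w\le v\le\frac1{6\kappa},\qquad a\le\frac14,\qquad \nu\le nva^2\le\frac1\lambda,\qquad nh\ge\lambda,\qquad \eta\lesssim\frac m{An}.\tag{4}$$

Place $\kappa$ disjoint *blocks* in $[0,1)$, each made of $\lfloor1/(6v\kappa)\rfloor$ *slots* of length $6v$. A *bump of radius $\rho$* in a slot with center $c$ adds $a$ to the density on $[c,c+\rho)$ and subtracts $a$ on $[c-\rho,c)$.

For $1\le i\le d$, the $i$-th *pair* of a slot is the set of points whose distance from the center lies in $[v+(i-1)h,v+ih)$. Order the pairs block by block, slot by slot, and from the center outwards. Each block has $M$ pairs, where $\kappa M\ge1/(12h)$.

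For each block $j$, independently choose a fair bit $\xi_j$, a uniform pair $\tau_j$ of the block, and a standard Gaussian $\gamma_j$. Put $\sigma_j=\mathbf 1\{\gamma_j>0\}$.

- If $\xi_j=0$, the density on the block is $1$.
- If $\xi_j=1$ and $\tau_j$ is the $i$-th pair of a slot, that slot receives a bump of radius $v+(i-1+\sigma_j)h$.

The density is $1$ elsewhere. Write $\pi=(\xi,\tau,\gamma)$, and $\pi_{-j}$ for the parameters of all blocks but $j$. The resulting density $D_\pi$ is in $\mathcal D(k,w)$.

Describe a point in a slot by the slot, its distance from the center, and its *sign*, which is $+1$ on the right and $-1$ on the left. Let $Z$ be the input $X$ with all signs erased. Then $Z$ is independent of $\pi$. Given $(Z,\pi)$, the signs are independent, with mean $a$ inside a bump and mean $0$ elsewhere.

Let $n_p$ be the number of inputs in pair $p$. Call $Z$ *typical for $p$* if $n_p\le4nh$ and the slot of $p$ has at most $12nv$ inputs. The Chernoff and Cauchy–Schwarz inequalities give
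$$\Pr[\text{atypical}]\lesssim\eta,\qquad E[n_pa^2\mathbf 1\{\text{atypical}\}]\lesssim\nu\eta.\tag{5}$$

The likelihood ratio of $t$ signs of mean $a$ against fair signs is $\Lambda=\prod_i(1+aV_i)\le\exp(a\sum_iV_i)$. If $ta^2\le1/2$, then under the biased law Hoeffding's bound gives
$$\Pr[\Lambda>e]\le e^{-1/(8ta^2)}.\tag{6}$$
For $t\le12nv$ this is at most $\eta$.

**Reading the Input:** Let $T$ be the final state, together with the public string if there is one. We need a strong data-processing inequality of the kind used in [5, 17].

**Lemma 3.** *Let $\sigma$ be a fair bit, and given $\sigma$ let $V$ consist of $t$ independent signs of mean $\sigma a$. Let $S$ be the output of any channel applied to $V$. Then $I(\sigma;S)\le ta^2$. If $ta^2\le1/2$, then also*
$$I(\sigma;S)\lesssim ta^2\,I(V;S\mid\sigma=0)+e^{-1/(8ta^2)}.$$

*Proof.* The first bound holds because a sign of mean $a$ has divergence at most $a^2$ from a fair sign.

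For the second, let $E_0$ denote expectation given $\sigma=0$, and put $x=E_0[\Lambda\mid S]-1\ge-1$. Bounding divergence by $\chi^2$ gives
$$I(\sigma;S)\le E_0\frac{x^2}{2+x}\le E_0\min\{x^2,|x|\}.$$
Split $\Lambda$ into $\min\{\Lambda,e\}$ and $(\Lambda-e)_+$. Let $x'$ and $x''$ be their centered conditional expectations given $S$. Then $x=x'+x''$, so $\min\{x^2,|x|\}\le4x'^2+2|x''|$.

One sign changes $\min\{\Lambda,e\}$ by $O(a)$. Facts 1 and 2 therefore give $E_0x'^2\lesssim ta^2I(V;S\mid\sigma=0)$. Finally, $E_0|x''|\le2E_0[\Lambda\mathbf 1\{\Lambda>e\}]$, which is bounded by (6). □

Define $\Gamma=B/M+\kappa m/(An)$.

**Lemma 4.** *With either kind of coins, $I_{\rm in}:=I(\gamma;T\mid\xi,\tau)\lesssim\nu\Gamma$.*

*Proof.* By independence and the chain rule,
$$I_{\rm in}\le\sum_jI(\sigma_j;T\mid\xi_j,\tau_j,\pi_{-j},Z).$$
Only $\xi_j=1$ contributes to the $j$-th term. Fix $j$, $\pi_{-j}$ and $Z$, and condition on $\xi_j=1$ and $\tau_j=p$. Let $V_p$ be the signs in $p$. Let $G_p$ be the signs of block $j$ that lie in an earlier pair or in no pair.

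Then $G_p$ is independent of $\sigma_j$, and all signs of the block outside $(G_p,V_p)$ are fair. So, given $G_p$, the channel from $V_p$ to $T$ is *the same as when $\xi_j=0$*. Let $\iota(G_p)$ be the information that this channel conveys about $\sigma_j$. The information we must bound is at most $E\iota(G_p)$.

Use the subscript $0$ for conditioning on $\xi_j=0$. If $Z$ is typical for $p$, then $\iota\le4\nu$. Changing the law of $G_p$ by (6), and then applying Lemma 3, gives
$$E\iota(G_p)\le e\,E_0\iota(G_p)+4\nu\eta\lesssim\nu\,I_0(V_p;T\mid G_p)+\nu\eta.$$
Here we used $e^{-1/(32\nu)}\lesssim\nu\eta$, which follows from (4). Atypical $Z$ contribute $O(\nu\eta)$ on average, by (5) and the first bound of Lemma 3.

By the chain rule, $\sum_pI_0(V_p;T\mid G_p)\le I_0(V^j;T)$, where $V^j$ denotes all signs in block $j$. Average over $p$, $\pi_{-j}$ and $Z$. Since $\Pr[\xi_j=0]=1/2$, the $j$-th term is at most a constant times
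$$\nu\big(I(V^j;T\mid\pi,Z)/M+\eta\big).$$
The $V^j$ are independent given $(\pi,Z)$, so $\sum_jI(V^j;T\mid\pi,Z)\le I(X;T\mid\pi,Z)\le B$. Summing over $j$ and using (4) completes the proof. □

**Writing the Output:** Averaged over $\pi$, the output $Y$ has law within $\delta$ of $E_\pi D_\pi^m$. By a maximal coupling, we can change $Y$ into $Y^*$ with exactly this law, so that $\Pr[Y^*\ne Y]\le\delta$. The change uses only $Y$ and fresh coins.

Let $W_p$ be the majority sign of the points of $Y^*$ in pair $p$, with ties broken by fresh coins. Then $\pi\to T\to W$ is a Markov chain. Write $W_\tau=(W_{\tau_1},\dots,W_{\tau_\kappa})$, and define
$$K(T,\tau)=\mathrm{KL}\big(\mathrm{law}(W_\tau\mid T,\tau)\,\big\|\,\text{uniform}\big),\qquad I_{\rm out}=E\,K(T,\tau).$$

**Lemma 5.** *Always $I_{\rm out}\le\kappa$. With private coins, $I_{\rm out}\lesssim\Gamma$.*

*Proof.* The first claim holds because $W_\tau$ has $\kappa$ bits.

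For each value of $T$, let $\zeta_p(T)\in[0,\ln2]$ be $\ln 2$ minus the conditional entropy of $W_p$ given the earlier coordinates of $W$. Conditioning reduces entropy, so $K(T,\tau)\le\sum_j\zeta_{\tau_j}(T)$.

If $Y^*$ were uniform on $[0,1)^m$, then $W$ would be uniform. The chain rule, data processing and convexity therefore give
$$\sum_pE\zeta_p(T)=I(W;T)+\mathrm{KL}(\mathrm{law}(W)\|\text{uniform})\le B+4m\kappa va^2\le B+\frac{4\kappa m}{An}.$$
The inequality $I(W;T)\le B$ is our only use of private coins.

Let $p$ be a pair of block $j$. Compare the law of the signs in that block with their law when $\xi_j=0$. By (5) and (6),
$$E[\zeta_p(T)\mid\tau_j=p]\le e\,E[\zeta_p(T)\mid\xi_j=0]+O(\eta)\le2e\,E\zeta_p(T)+O(\eta).$$
Average over the $M$ pairs of the block, and sum over $j$. □

**Combining the Bounds:** We measure whether the movement of the edges reaches the output by the bounded statistic
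$$\Phi=E\sin\big(\langle\gamma,W_\tau\rangle/\sqrt\kappa\big).$$

**Lemma 6.** $\sqrt A\,\delta\lesssim\Phi\le2\sqrt{I_{\rm in}I_{\rm out}/\kappa}$.

*Proof.* For the lower bound, suppose first that $Y^*$ has law exactly $D_\pi^m$ given $\pi$. Condition on $\xi$, $\tau$ and the output with its signs erased. Let $t_j\sim\mathrm{Bin}(m,2h)$ be the number of output points in $\tau_j$. The variables $(\gamma_j,W_{\tau_j})$ are now independent over $j$, and $E[W_{\tau_j}\mid\gamma_j]=\beta_j\sigma_j$. The usual estimate for the bias of a majority gives
$$\beta_j=\Theta\big(\xi_j\min\{1,a\sqrt{t_j}\}\big).$$
Since $mh\ge A$ and $a^2mh\le1$, we have $E\beta_j\gtrsim a\sqrt{mh}$ and $E\beta_j^2\lesssim a^2mh$.

Under the same conditioning, a Gaussian integral gives
$$E\,e^{\mathrm i\gamma_jW_{\tau_j}/\sqrt\kappa}=e^{-1/(2\kappa)}\Big(1+\frac{\mathrm i\beta_j}{\sqrt{2\pi}}\int_0^{1/\sqrt\kappa}e^{x^2/2}dx\Big).$$
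The product over $j$ has modulus in $[e^{-1/2},1]$ and argument $\phi=\Theta(\sum_j\beta_j/\sqrt\kappa)\ge0$. Its imaginary part is therefore at least $e^{-1/2}\phi-\phi^2$. As $\kappa mha^2=A\delta^2$, we have $E\phi\gtrsim\sqrt A\delta$ and $E\phi^2\lesssim A\delta^2$. So in this ideal case $\Phi\gtrsim\sqrt A\delta$, provided $\delta_0$ is small.

The true law of $(\pi,Y^*)$ is within $2\delta$ of the ideal one. This changes $\Phi$ by at most $4\delta$, which is absorbed when $A$ is large.

For the upper bound, fix $(T,\xi,\tau)$, which makes $\gamma$ and $W$ independent. For $x\in\mathbb R^\kappa$ define
$$\psi(x)=E\big[\sin(\langle x,W_\tau\rangle/\sqrt\kappa)\mid T,\tau\big].$$
The derivative of $\psi$ along a unit vector $u$ is $\kappa^{-1/2}E[g(W_\tau)\mid T,\tau]$, where
$$g(y)=\langle u,y\rangle\cos(\langle x,y\rangle/\sqrt\kappa).$$
The function $g$ is odd and $|g(y)|\le|\langle u,y\rangle|$. So for uniform $y\in\{\pm1\}^\kappa$ and all real $z$,
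$$Ee^{zg(y)}=E\cosh(zg(y))\le E\cosh(z\langle u,y\rangle)\le e^{z^2/2}.$$
By Fact 1, $\psi$ is $\sqrt{2K(T,\tau)/\kappa}$-Lipschitz. It is also odd, so its Gaussian mean is zero. Facts 1 and 2 now give
$$E[\psi(\gamma)\mid T,\xi,\tau]\le\sqrt{2K(T,\tau)/\kappa}\cdot\sqrt{2\,\mathrm{KL}\big(\mathrm{law}(\gamma\mid T,\xi,\tau)\,\|\,\mathrm{law}(\gamma)\big)}.$$
Take expectations and apply Cauchy–Schwarz. □

*Proof of Theorem 4.* Since $A\delta^2=\kappa\nu m/n$, Lemmas 4 and 6 give
$$\kappa^2\,m/n\lesssim\Gamma\, I_{\rm out}.$$
By Lemma 5, $\Gamma\gtrsim\kappa m/n$ with public coins and $\Gamma\gtrsim\kappa\sqrt{m/n}$ with private coins. For large $A$, the term $\kappa m/(An)$ in $\Gamma$ is less than half of either lower bound. So $B/M$ obeys the same bounds. The second claim follows from $\kappa M\ge1/(12h)=\frac1{12}\min\{d_0/w,\,m/A\}$.

For the first claim, note that $B\ge1$, because the output law must depend on $D$. So we may assume that $t=\lfloor\min\{k,m\}/A\rfloor$ is large. Choose $z$ uniformly from a code in $\{\pm1\}^t$ of size $2^{\Omega(t)}$ and minimum distance $t/4$. Cut $[0,1)$ into $t$ equal intervals, and give the two halves of the $i$-th the densities $1\pm z_i/2$.

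From $m\ge At$ true samples, a majority vote finds each $z_i$ except with probability $e^{-\Omega(A)}$. By Markov's inequality, $z$ can be decoded with probability at least $3/4$. It can therefore be decoded from the resampler's output with probability at least $1/2$. A $B$-bit state permits success probability at most $2^{B-\Omega(t)}$, so $B=\Omega(t)$. □

*Proof of Theorems 1 and 2.* The upper bounds follow from Theorem 3 and the option of storing $m$ samples.

In Theorem 1, the assumption $n\ge k^2/\delta^2$ makes the minimum in Theorem 4 equal to $\tilde\Theta(k^2m/(n\delta^2))$. If the hypothesis $km/(n\delta^2)\ge C\ln(en/m)$ fails, both claimed expressions are $\tilde\Theta(k)$, and the first bound of Theorem 4 suffices.

In Theorem 2 we have $m=n$, so that hypothesis holds whenever $\delta_0$ is small enough. □

## 5 Conclusions

For well-separated piecewise-linear densities, $\tilde O(k^2/\delta^2)$ bits preserve every inference up to error $\delta$ with no extra samples, and $\Omega(k^2/\delta^2)$ bits are necessary once the stream is long. Oversampling by a factor $c$ divides this cost by $c^{3/2}$, or by $c^2$ with public coins, until it reaches the cost of learning.

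For $n\gg m$, our bounds need not match when $w\ll1/k$ or $n<k^2/\delta^2$. Our algorithms also rely on the density being bounded away from zero. We leave these cases open. The lower bound uses jumps, and it would be interesting to know how much space is saved when the pieces are required to join continuously.
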